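# An Isoperimetric Approach to Unfairness Quantification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lowest and highest unfairness of a classifier over a Wasserstein ball around the test data have been proposed as confidence bounds that apply to any classifier. We ask which radius makes these bounds valid regardless of the classifier, and we show that the answer is governed by the Cheeger constant $\psi$ of the feature distributions. For every Borel classifier and every sample size $N$, the bounds of radius $\rho$ cover the equalized opportunities gap under all feature shifts of size $\rho_0<\rho$, except with probability $2\exp(-\psi N(\sqrt\rho-\sqrt{\rho_0})^2)$. If classifiers may use the sensitive attribute, then the constant $\psi$ is optimal for every data distribution, and a radius of order $1/N$ serves all classifiers if and only if $\psi>0$. We also obtain a finite-sample fairness test and a guarantee for classifiers that are selected from a VC class after the data is seen.

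## 1. Introduction

Classifiers that allocate loans, jobs or medical care are increasingly subject to audits. An auditor sees a finite test sample but must judge how the classifier treats a whole population, which may also have drifted since the sample was collected. In addition, the auditor does not choose the classifier. It may be a tree ensemble or a neural network with a highly irregular decision boundary. A useful audit should therefore rest on assumptions about the population alone.

Consider a feature vector $X\in\mathcal X=\mathbb R^p$, a sensitive attribute $A\in\{0,1\}$ and a label $Y\in\{0,1\}$ with joint distribution $\mathbb P$. A classifier is a pair $h=(S_0,S_1)$ of Borel subsets of $\mathcal X$, and it accepts an individual if $X\in S_A$. We call it *blind* if $S_0=S_1$. For a distribution $\mathbb Q$ of $(X,A,Y)$, we write $\mathbb Q_a$ for the law of $X$ given $A=a$ and $Y=1$.

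**Definition 1.1 (Unfairness measure).** The opportunity gap and the unfairness of $h$ under $\mathbb Q$ are
$$\Delta(\mathbb Q)=\mathbb Q_1(S_1)-\mathbb Q_0(S_0)\qquad\text{and}\qquad \mathbb U(\mathbb Q,h)=|\Delta(\mathbb Q)|.$$

Zero unfairness is the equalized opportunities criterion [10]. Taskesen, Nguyen, Kuhn and Blanchet [20] show that the extreme values of $\mathbb U(\cdot,h)$ over a marginally constrained Wasserstein ball can be found by linear programming. They propose these values as confidence bounds for an arbitrary fixed classifier. They do not determine a radius that achieves a given confidence level, and they leave open the threshold of the associated fairness test.

This raises the question of which radius works for *every* classifier. The bounds are narrow when few samples lie near the decision boundary, while the sampling error is large when the classifier splits a group evenly. The hardest classifier to audit thus cuts a group into two large parts along a small boundary. Finding such a cut is an isoperimetric problem, and we show that this correspondence holds with sharp constants.

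Our contributions are the following.

1. **Finite-sample guarantees.** We prove that sampling acts as a sub-Gaussian perturbation of the *square root* of the Wasserstein radius. The bound involves only the sample size and the Cheeger constant $\psi$. In particular, the radius $\log(2/\alpha)/(\psi N)$ gives confidence $1-\alpha$ for every classifier and is a valid threshold for the fairness test.
2. **Optimal radii.** For every data distribution, we compute the worst asymptotic error probability over all classifiers at radius $c/N$. This shows that $\psi>0$ is necessary and that our exponent cannot be improved.
3. **Data-dependent classifiers.** A radius of order $d\log(eN/d)/(\psi N)$ is simultaneously valid for all classifiers in a class of VC dimension $d$ that are not nearly constant on either group. No control on the neighborhoods of the decision regions is needed.

Earlier work on Wasserstein radii falls into three groups. The first chooses a ball that contains $\mathbb P$, which requires a radius of order $N^{-1/p}$ for $p\ge3$ [7, 17]. This approach is unavailable here, because the marginal constraints typically exclude $\mathbb P$ at every radius [21]. The second group obtains radii of order $N^{-1/2}$ for continuous losses, using transportation inequalities [8] or compactness and regularity assumptions [1, 15]. For fairness audits, [6] transfers certificates from the sample to the population by inflating the radius by $O(N^{-1/2})$, and it leaves faster rates to future work.

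The third group is closest to this paper. Si, Murthy, Blanchet and Nguyen [19] derive the limit law of the distance to fairness at scale $1/N$, assuming that the signed distance to the decision boundary has a positive continuous density near zero. Yang and Gao [22] show that radii below $N^{-1/2}$ can suffice for the zero-one loss, again in terms of the density near the boundary. Thus, fast rates are known for regular classifiers, with constants that depend on the classifier. We remove all regularity assumptions, give an explicit bound for every $N$ that also covers distribution shift, and characterize the distributions for which a classifier-independent radius of order $1/N$ exists. The fact that isoperimetry forces data to lie near any decision boundary is familiar from the study of adversarial examples [16]. Here it is what makes the confidence bounds valid.

## 2. Unfairness Quantification and Isoperimetry

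Let $\hat{\mathbb P}_N$ be the empirical distribution of $N$ independent samples $(\hat x_i,\hat a_i,\hat y_i)$ from $\mathbb P$. Set $\hat p_{ay}=\hat{\mathbb P}_N(A=a,Y=y)$ and $n_a=N\hat p_{a1}$. Throughout, $\Pr$ and $\mathbb E$ are conditional on all $(\hat a_i,\hat y_i)$, and we assume that $n_0,n_1\ge1$.

We write $\mathbb W$ for the type-1 Wasserstein distance. On $\mathcal X$ its ground metric is induced by an arbitrary norm. On triples it is
$$\|x-x'\|+\kappa_{\mathcal A}|a-a'|+\kappa_{\mathcal Y}|y-y'|,\qquad \kappa_{\mathcal A},\kappa_{\mathcal Y}\in(0,\infty].$$
As in [20], we speak of *absolute trust* if $\kappa_{\mathcal A}=\kappa_{\mathcal Y}=\infty$, and we use the ambiguity set
$$\mathbb B_\rho(\hat{\mathbb P}_N)=\{\mathbb Q:\ \mathbb W(\mathbb Q,\hat{\mathbb P}_N)\le\rho,\ \ \mathbb Q(A=a,Y=y)=\hat p_{ay}\ \ \forall a,y\}.$$
Let $\hat{\mathbb V}^\pm_\rho$ be the supremum of $\pm\Delta$ over this set. The set is convex and $\Delta$ is affine on it. Hence the infimum and the supremum of the unfairness are the endpoints of
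$$I_\rho=\Big[\max\{0,-\hat{\mathbb V}^+_\rho,-\hat{\mathbb V}^-_\rho\},\ \max\{\hat{\mathbb V}^+_\rho,\hat{\mathbb V}^-_\rho\}\Big].$$
This interval is the image of $[-\hat{\mathbb V}^-_\rho,\hat{\mathbb V}^+_\rho]$ under the absolute value.

To model a drift of the population, we define
$$\mathcal Q_{\rho_0}=\Big\{\mathbb Q:\ \sum_a\hat p_{a1}\mathbb W(\mathbb Q_a,\mathbb P_a)\le\rho_0\Big\}\qquad\text{and}\qquad \mathbb V^\pm_{\rho_0}=\sup_{\mathbb Q\in\mathcal Q_{\rho_0}}\pm\Delta(\mathbb Q).$$
The set $\mathcal Q_{\rho_0}$ contains every $\mathbb Q$ with $\max_a\mathbb W(\mathbb Q_a,\mathbb P_a)\le\rho_0$. Under absolute trust, $\hat{\mathbb V}^\pm_\rho$ is obtained from $\mathbb V^\pm_\rho$ by replacing each $\mathbb P_a$ with its empirical counterpart.

For $B\subseteq\mathcal X$ and $t>0$, let $B^t=\{x:\operatorname{dist}(x,B)<t\}$, where $\operatorname{dist}(x,\emptyset)=\infty$. We use the following normalization of the Cheeger constant; see [12].

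**Definition 2.1 (Cheeger constant).** For a distribution $\mu$ on $\mathcal X$, set
$$\mu^+(B)=\liminf_{t\downarrow0}\frac{\mu(B^t)-\mu(B)}t\qquad\text{and}\qquad\psi(\mu)=\inf_B\frac{\mu^+(B)}{\mu(B)(1-\mu(B))},$$
where the infimum ranges over all Borel sets with $0<\mu(B)<1$.

We put $\psi=\min\{\psi(\mathbb P_0),\psi(\mathbb P_1)\}$ and assume that $\psi<\infty$. This excludes only the case where both $\mathbb P_a$ are point masses.

## 3. Finite-Sample Guarantees

Our main result compares the empirical and the true worst-case gaps at two different radii.

**Theorem 3.1 (Square-root law).** The following hold for every classifier, every $N$ and either choice of sign.

(i) If $0\le\rho_0<\rho$, then
$$\Pr\big(\hat{\mathbb V}^\pm_\rho<\mathbb V^\pm_{\rho_0}\big)\le\exp\big(-\psi N(\sqrt\rho-\sqrt{\rho_0})^2\big).$$

(ii) If $0<\rho<\rho_0$, then under absolute trust
$$\Pr\big(\hat{\mathbb V}^\pm_\rho>\mathbb V^\pm_{\rho_0}\big)\le\exp\big(-\psi N(\sqrt\rho-\sqrt{\rho_0})^2\big).$$

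The right-hand sides do not depend on the classifier or on the group proportions, and the dimension enters only through $\psi$. Part (i) says that the audit is safe, and part (ii) limits its conservatism. The proof combines an exponential moment bound for truncated distances (Lemma A.3) with a maximal inequality that handles the optimization over the dual variable without loss (Lemma A.4).

**Corollary 3.2 (Confidence bounds).** If $\psi>0$, $\alpha\in(0,1)$, $\rho_0\ge0$ and
$$\sqrt\rho\ \ge\ \sqrt{\rho_0}+\sqrt{\frac{\log(2/\alpha)}{\psi N}},$$
then with probability at least $1-\alpha$ we have $\mathbb U(\mathbb Q,h)\in I_\rho$ for all $\mathbb Q\in\mathcal Q_{\rho_0}$. In particular, the radius $\log(2/\alpha)/(\psi N)$ suffices to cover $\mathbb U(\mathbb P,h)$.

For fixed $\psi$ and $\alpha$, the required inflation $\rho-\rho_0$ is of order $\sqrt{\rho_0/N}+1/N$. This is $o(N^{-1/2})$ whenever $\rho_0\to0$.

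The fairness test of [20] is based on the distance to fairness $\hat\rho=\inf\{\rho:0\in I_\rho\}$. Its population counterpart is $\rho^\star=\inf\{\rho:\mathbb V^+_\rho\ge0,\ \mathbb V^-_\rho\ge0\}$. As in [19], we take fairness as the null hypothesis.

**Corollary 3.3 (Distance to fairness).** Let $\psi>0$. The test that rejects $\mathbb U(\mathbb P,h)=0$ when $\hat\rho>\log(2/\alpha)/(\psi N)$ has level $\alpha$ for every $N$ and $h$. Moreover, under absolute trust and if $\rho^\star<\infty$, all $\varepsilon>0$ satisfy
$$\Pr\big(\sqrt{\hat\rho}>\sqrt{\rho^\star}+\varepsilon\big)\le2e^{-\psi N\varepsilon^2}\qquad\text{and}\qquad\Pr\big(\sqrt{\hat\rho}<\sqrt{\rho^\star}-\varepsilon\big)\le e^{-\psi N\varepsilon^2}.$$

## 4. Optimal Radii

We now show that the Cheeger constant is intrinsic to the problem. Let $\Phi$ denote the standard normal distribution function. Limits are taken along any sequence of attributes and labels with $\hat p_{a1}\to p_a>0$ for both $a$.

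**Theorem 4.1 (Worst-case classifiers).** For all $\mathbb P_0,\mathbb P_1$, all $\kappa_{\mathcal A},\kappa_{\mathcal Y}\in(0,\infty]$ and all $c>c_0>0$, we have
$$\sup_h\ \limsup_{N\to\infty}\ \Pr\big(\mathbb U(\mathbb P,h)\notin I_{c/N}\big)=2\Phi\big(-\sqrt{2\psi c}\big)\tag{1}$$
and
$$\sup_h\ \liminf_{N\to\infty}\ \Pr\big(\hat{\mathbb V}^+_{c/N}<\mathbb V^+_{c_0/N}\big)\ge\Phi\big(-\sqrt{2\psi}\,(\sqrt c-\sqrt{c_0})\big).\tag{2}$$
If $\mathbb P_0=\mathbb P_1$, both suprema may be restricted to blind classifiers.

Since $\log\Phi(-t)\sim-t^2/2$ as $t\to\infty$, the constant $\psi$ in Theorem 3.1(i) cannot be increased, even at the expense of a constant prefactor. For blind classifiers and $\mathbb P_0\ne\mathbb P_1$, our guarantees remain valid, but we do not claim that they are sharp.

Let $c^\star(\alpha)$ be the infimum of all $c$ such that $\Pr(\mathbb U(\mathbb P,h)\notin I_{c/N})\le\alpha$ for all $h$, $N$, $n_0$ and $n_1$. Corollary 3.2 and (1) immediately give the following answer to our question.

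**Corollary 4.2 (Optimal universal radius).** For every $\alpha\in(0,1)$, the constant $c^\star(\alpha)$ is finite if and only if $\psi>0$, in which case
$$\frac{\Phi^{-1}(\alpha/2)^2}{2\psi}\ \le\ c^\star(\alpha)\ \le\ \frac{\log(2/\alpha)}{\psi}.$$
The ratio of the two bounds tends to one as $\alpha\downarrow0$.

**Example 4.3 (Gaussian and log-concave features).** Use the Euclidean norm, and let $\varsigma^2$ be the largest eigenvalue of the covariance matrices of $\mathbb P_0$ and $\mathbb P_1$.

If both laws are Gaussian, then the Gaussian isoperimetric inequality and the bound $\Phi(t)\Phi(-t)\le e^{-t^2/2}/4$ give $\psi=\sqrt{8/\pi}/\varsigma$. In every dimension, the optimal radius for 95% confidence thus lies between $1.20\,\varsigma/N$ and $2.32\,\varsigma/N$.

If both laws are log-concave, then $1/\psi\le C\varsigma\sqrt{\log(p+1)}$ for a universal $C$ [14]. The recent proof of the Kannan–Lovász–Simonovits conjecture presented in the preprint [2] improves this to $1/\psi\le C\varsigma$. It yields the dimension-free radius $C\varsigma\log(2/\alpha)/N$.

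A lower bound on $\psi$ is a modeling assumption. It fails if a feature is categorical, because the support of $\mathbb P_a$ then splits into parts at positive distance. Corollary 4.2 shows that in this case no radius of order $1/N$ serves all classifiers.

## 5. Data-Dependent Classifiers

A vendor may tune a classifier on the same data that is later used for the audit. A direct uniform convergence argument would then involve the neighborhoods $S^t$ of the decision regions, whose VC dimension is not controlled by that of the regions themselves; compare [18]. Isoperimetry allows us to avoid these neighborhoods.

Let $\mathcal S=\{S_\theta:\theta\in\mathbb R^k\}$ be a family of sets for which $\{(\theta,x):x\in S_\theta\}$ is Borel.

**Theorem 5.1 (Uniform confidence bounds).** There is a universal constant $C$ with the following property. Suppose that $\psi>0$ and that $\mathcal S$ has VC dimension at most $d$, where $1\le d\le N$. For $\alpha\in(0,1)$, let
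$$L=d\log(eN/d)+\log(1/\alpha)\qquad\text{and}\qquad\rho\ge\frac{CL}{\psi N}.$$
Then, on an event of probability at least $1-\alpha$, we have $\mathbb U(\mathbb P,h)\in I_\rho$ simultaneously for all $h\in\mathcal S\times\mathcal S$ that satisfy $n_a\mathbb P_a(S_a)(1-\mathbb P_a(S_a))\ge CL$ for both $a$.

The last condition excludes only true positive rates within $O(L/n_a)$ of zero or one. With $d=p+1$, the theorem applies to the fair logistic classifiers of [20] audited on their own training data. We do not claim that the logarithmic factor is necessary.

## Appendix A. Proofs

We begin with two standard facts, which we prove in the generality needed here. The first is Wasserstein duality for indicator functions [3, 9, 20].

**Lemma A.1 (Duality).** For distributions $\mu_a$ and Borel sets $T_a$, $a\in\{0,1\}$, let
$$\Psi(r)=\sup\Big\{\sum_a\nu_a(T_a):\ \sum_an_a\mathbb W(\nu_a,\mu_a)\le r\Big\},\qquad K(s)=\sum_a\mathbb E_{\mu_a}\Big(1-\frac{n_a\operatorname{dist}(X,T_a)}s\Big)_+.$$
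Then $\Psi(r)\le\inf_{s>0}\{r/s+K(s)\}$ for all $r\ge0$, with equality if $r>0$.

*Proof.* The inequality follows by integrating
$$\mathbb 1_{T_a}(x')\le\big(1-n_a\operatorname{dist}(x,T_a)/s\big)_++n_a\|x-x'\|/s\tag{A.1}$$
against couplings of $\mu_a$ and $\nu_a$.

For the converse, fix $s,\delta>0$ and a dense sequence in each nonempty $T_a$. Move every $x$ with $n_a\operatorname{dist}(x,T_a)<s$ to the first point of this sequence within distance $\operatorname{dist}(x,T_a)+\delta$. Letting $\delta\downarrow0$ shows that $K(s)=\sup_{r\ge0}\{\Psi(r)-r/s\}$.

The function $\Psi$ is bounded, concave and nondecreasing, so it has a supergradient $\gamma\ge0$ at any $r>0$. If $\gamma>0$, then $s=1/\gamma$ gives equality. If $\gamma=0$, then $K(s)\le\Psi(r)$ for all $s$, and we let $s\to\infty$. ∎

The second fact is the integrated form of the isoperimetric inequality; see [4]. We write $\operatorname{logit}q=\log(q/(1-q))$.

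**Lemma A.2 (Growth of the odds).** Let $\psi(\mu)\ge\psi$, let $g$ be 1-Lipschitz, and set $F(v)=\mu(g\le v)$ and $\bar F=1-F$. Then
$$F(v)\bar F(u)\ge e^{\psi(v-u)}F(u)\bar F(v)\qquad\forall u\le v.$$

*Proof.* We may assume that $F(u)>0$ and $F(v)<1$. As $\{g\le w\}^t\subseteq\{g\le w+t\}$, we have $F'\ge\psi F\bar F$ wherever $F$ is differentiable. The nondecreasing function $\operatorname{logit}F$ therefore has derivative at least $\psi$ almost everywhere on $[u,v]$. Its increment is thus at least $\psi(v-u)$. ∎

### A.1. Proofs of Section 3

**Lemma A.3 (Exponential moments of truncated distances).** Let $X\sim\mu$ with $\psi(\mu)\ge\psi>0$, and let $D=\operatorname{dist}(X,T)$ for some set $T$. For all $s\ge0$ and $\lambda\in(-\infty,1)$,
$$\log\mathbb E\,e^{\lambda\psi\min\{D,s\}}\le\frac{\lambda\psi}{1-\lambda}\,\mathbb E\min\{D,(1-\lambda)s\}.$$

*Proof.* The cases $T=\emptyset$ and $\lambda=0$ are trivial. By rescaling the norm we may assume that $\psi=1$. Let $F$ be the distribution function of $D$, and set
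$$M(v)=\mathbb E\,e^{\lambda\min\{D,v\}}=1+\int_0^v\lambda e^{\lambda w}\bar F(w)\,dw.$$
Put $u=(1-\lambda)v$. If $\lambda>0$, then $M(v)\ge F(v)+e^{\lambda v}\bar F(v)$, and hence
$$\frac{e^{\lambda v}\bar F(v)}{M(v)}\le\frac{e^{\lambda v}\bar F(v)}{F(v)+e^{\lambda v}\bar F(v)}\le\bar F(u).\tag{A.2}$$
The second inequality is equivalent to $e^{v-u}F(u)\bar F(v)\le F(v)\bar F(u)$, which is Lemma A.2.

If $\lambda<0$, then $M(v)\le F(v)+e^{\lambda v}\bar F(v)$ and $u\ge v$, so both inequalities in (A.2) are reversed. In either case, multiplying by $\lambda$ gives
$$(\log M)'(v)\le\lambda\bar F((1-\lambda)v)$$
for almost every $v$. Integrating over $[0,s]$ proves the claim. ∎

The next lemma needs no distributional assumption beyond independence. It moves a supremum outside the expectation in Chernoff's bound.

**Lemma A.4 (Maximal inequality).** Let $D=(D_1,\dots,D_n)$ have independent components in $[0,\infty]$. For $w_i>0$ and $b\in\mathbb R$, define $\Gamma(s,D)=\sum_i\min\{D_i,w_is\}-bs$. Then, for all $\theta>0$ and $r\ge0$,
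$$\Pr\Big(\sup_{s\ge0}\Gamma(s,D)>r\Big)\le e^{-\theta r}\sup_{s\ge0}\mathbb E\,e^{\theta\Gamma(s,D)}.$$

*Proof.* Fix $\delta>0$, put $s_j=j\delta$, and define
$$E_j=\{z\in[0,\infty]^n:\ \Gamma(s_{j-1},z)\le r<\Gamma(s_j,z)\},\qquad j\ge1.$$
Since $\Gamma(0,D)=0$, the function $\Gamma(\cdot,D)$ can exceed $r$ on the grid only if $D$ lies in some $E_j$.

Let $M_j=\mathbb E\,e^{\theta\Gamma(s_j,D)}$, and let $D^j$ have density $e^{\theta\Gamma(s_j,\cdot)}/M_j$ with respect to the law of $D$. Then
$$\Pr(D\in E_j)\le e^{-\theta r}M_j\Pr(D^j\in E_j).\tag{A.3}$$
The components of $D^j$ are independent. For $j<k$, the likelihood ratio of $D^k_i$ to $D^j_i$ is proportional to
$$\exp\big(\theta\min\{z,w_is_k\}-\theta\min\{z,w_is_j\}\big),$$
which is nondecreasing in $z$. Hence $D^k_i$ stochastically dominates $D^j_i$. By applying quantile functions to one vector of independent uniform variables, we may assume that $D^1\le D^2\le\cdots$ componentwise.

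Under this coupling, the events $\{D^j\in E_j\}$ are disjoint. Indeed, suppose that $D^j\in E_j$ and $D^k\in E_k$ with $j<k$. Then
$$\Gamma(s_j,D^k)\ge\Gamma(s_j,D^j)>r\qquad\text{and}\qquad\Gamma(s_k,D^k)>r.$$
As $\Gamma$ is concave in $s$, we obtain $\Gamma(s_{k-1},D^k)>r$, which contradicts $D^k\in E_k$.

Summing (A.3) over $j$ thus proves the bound for the supremum over the grid. Since $\Gamma$ is continuous in $s$, the claim follows by taking $\delta=2^{-m}$ and $m\to\infty$. ∎

*Proof of Theorem 3.1.* We may assume that $\psi>0$. Finite trust parameters only enlarge the ambiguity set, so we may also assume absolute trust. Exchanging the groups exchanges the signs, so we treat the sign $+$.

Put $T_1=S_1$ and $T_0=\mathcal X\setminus S_0$, so that $1+\Delta(\mathbb Q)=\sum_a\mathbb Q_a(T_a)$. For the samples with $\hat y_i=1$, the distances $D_i=\operatorname{dist}(\hat x_i,T_{\hat a_i})$ are independent. Define
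$$\hat G(s)=\sum_{i:\hat y_i=1}\min\{D_i,s/n_{\hat a_i}\}\qquad\text{and}\qquad G(s)=\mathbb E\,\hat G(s).$$
Since $(1-nD/s)_+=1-(n/s)\min\{D,s/n\}$, Lemma A.1 gives
$$1-\hat{\mathbb V}^+_\rho=\sup_{s>0}\frac{\hat G(s)-N\rho}s\qquad\text{and}\qquad1-\mathbb V^+_{\rho_0}\ge\sup_{s>0}\frac{G(s)-N\rho_0}s,\tag{A.4}$$
with equality in the second relation if $\rho_0>0$. Independence and Lemma A.3 imply, for all $b\in\mathbb R$ and $\lambda<1$, that
$$\log\mathbb E\,e^{\lambda\psi(\hat G(s)-bs)}\le\frac{\lambda\psi}{1-\lambda}\Big(G((1-\lambda)s)-b(1-\lambda)s\Big).\tag{A.5}$$
For $\rho_0>0$ we choose $\lambda=1-\sqrt{\rho_0/\rho}$, which satisfies
$$-\lambda\rho+\frac{\lambda}{1-\lambda}\rho_0=-(\sqrt\rho-\sqrt{\rho_0})^2.\tag{A.6}$$

(i) Let $b=1-\mathbb V^+_{\rho_0}$. By (A.4), we have $G(s)-bs\le N\rho_0$ for all $s\ge0$. Also by (A.4), the event $\hat{\mathbb V}^+_\rho<\mathbb V^+_{\rho_0}$ occurs exactly when $\sup_s\{\hat G(s)-bs\}>N\rho$. For any $\lambda\in(0,1)$, Lemma A.4 with $\theta=\lambda\psi$ and (A.5) bound its probability by
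$$\exp\Big(\psi N\Big(-\lambda\rho+\frac{\lambda}{1-\lambda}\rho_0\Big)\Big).\tag{A.7}$$
If $\rho_0>0$, we conclude by (A.6). If $\rho_0=0$, we let $\lambda\uparrow1$.

(ii) Now $\lambda<0$. Fix $b<1-\mathbb V^+_{\rho_0}$. By the equality case of (A.4), there is $s_0>0$ with $G(s_0)-bs_0\ge N\rho_0$. Put $s=s_0/(1-\lambda)$. If $\hat{\mathbb V}^+_\rho\ge1-b$, then $\hat G(s)-bs\le N\rho$, which means that
$$e^{\lambda\psi(\hat G(s)-bs)}\ge e^{\lambda\psi N\rho}.$$
By Markov's inequality and (A.5), the probability of this event is again at most (A.7). We apply (A.6) and let $b\uparrow1-\mathbb V^+_{\rho_0}$. ∎

*Proof of Corollary 3.2.* By Theorem 3.1(i), with probability at least $1-\alpha$ we have $\hat{\mathbb V}^\pm_\rho\ge\mathbb V^\pm_{\rho_0}$ for both signs. Then $\Delta(\mathbb Q)\in[-\hat{\mathbb V}^-_\rho,\hat{\mathbb V}^+_\rho]$ for all $\mathbb Q\in\mathcal Q_{\rho_0}$. ∎

*Proof of Corollary 3.3.* If $\hat\rho>\rho$, then $0\notin I_\rho$, so the level follows from Corollary 3.2.

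If $\rho^\star<\rho_0<\rho$, then $\hat\rho>\rho$ implies $\hat{\mathbb V}^\pm_\rho<0\le\mathbb V^\pm_{\rho_0}$ for at least one sign. If $0<\rho<\rho_0<\rho^\star$, fix a sign with $\mathbb V^\pm_{\rho_0}<0$. For this sign, $\hat\rho<\rho$ implies $\hat{\mathbb V}^\pm_\rho\ge0>\mathbb V^\pm_{\rho_0}$. In both cases we apply Theorem 3.1 and let $\rho_0\to\rho^\star$. ∎

### A.2. Proofs of Section 4

*Proof of Theorem 4.1.* The local expansion below is in the spirit of [19], but we use only one-sided estimates, which require no density.

*Step 1: Rescaling.* Set $q_a=\mathbb P_a(S_a)$ and $\sigma^2=\sum_aq_a(1-q_a)/p_a$, and define
$$Z_N=\sqrt N\big(\Delta(\mathbb P)-\Delta(\hat{\mathbb P}_N)\big),\qquad R^\pm_N=\sqrt N\big(\hat{\mathbb V}^\pm_{c/N}\mp\Delta(\hat{\mathbb P}_N)\big)\ge0.$$
Then $Z_N$ converges in law to $\mathcal N(0,\sigma^2)$. The gap $\Delta(\mathbb P)$ lies outside $[-\hat{\mathbb V}^-_{c/N},\hat{\mathbb V}^+_{c/N}]$ exactly when
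$$Z_N>R_N^+\qquad\text{or}\qquad-Z_N>R^-_N.\tag{A.8}$$

We analyze $R_N^+$, as the other sign is symmetric, and we reuse $T_a$ and $D_i$ from the proof of Theorem 3.1. Under absolute trust, Lemma A.1 with $s=\sqrt Nu$ yields
$$R_N^+=\inf_{u>0}\frac{c+H_N(u)}u,\qquad\sqrt N\big(\mathbb V^+_{c_0/N}-\Delta(\mathbb P)\big)=\inf_{u>0}\frac{c_0+\mathbb EH_N(u)}u,\tag{A.9}$$
where
$$H_N(u)=\sum_{i:\ \hat y_i=1,\ \hat x_i\notin T_{\hat a_i}}\big(\sqrt Nu/n_{\hat a_i}-D_i\big)_+.$$

Finite trust parameters increase $R_N^+$ by at most $O(N^{-1/2})$. To see this, let $\kappa=\min\{\kappa_{\mathcal A},\kappa_{\mathcal Y}\}$ and $\mathbb Q\in\mathbb B_{c/N}(\hat{\mathbb P}_N)$. Then
$$1+\Delta(\mathbb Q)=\mathbb E_{\mathbb Q}\big[(N/n_A)\mathbb 1\{Y=1,\ X\in T_A\}\big].$$
An optimal coupling with $\hat{\mathbb P}_N$ changes $(A,Y)$ with probability at most $c/(N\kappa)$. This event contributes $O(1/N)$ to the expectation, and (A.1) applies on its complement. We may therefore work with (A.9).

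The summands of $H_N(u)$ are independent, nonnegative and of size $O(N^{-1/2})$. Thus $\operatorname{Var}H_N(u)\le O(N^{-1/2})\,\mathbb EH_N(u)$, and for each fixed $u$ we have
$$H_N(u)=\mathbb EH_N(u)+o_P\big(1+\mathbb EH_N(u)\big),\qquad\mathbb EH_N(u)=\sum_an_a\int_0^{\sqrt Nu/n_a}\mathbb P_a(T_a^v\setminus T_a)\,dv.\tag{A.10}$$

*Step 2: Arbitrary classifiers.* If $\sigma=0$, then $Z_N=0$ almost surely, and (A.8) has probability zero. Assume that $\sigma>0$. Definition 2.1 and (A.10) give, for each $u>0$,
$$\mathbb EH_N(u)\ge\psi\sigma^2u^2/2-o(1)\qquad\text{and}\qquad H_N(u)\ge\psi\sigma^2u^2/2-o_P(1).$$
As $H_N$ is convex and vanishes at zero, $H_N(u)/u$ is nondecreasing. For any grid $0<u_1<\dots<u_m$, the first infimum in (A.9) is therefore at least
$$\min\Big\{\frac c{u_1},\ \ \min_{j<m}\Big(\frac c{u_{j+1}}+\frac{H_N(u_j)}{u_j}\Big),\ \ \frac{H_N(u_m)}{u_m}\Big\}.$$
The same reasoning applies to $\mathbb EH_N$. Taking wide and fine grids, we find
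$$R^\pm_N\ge\sigma\sqrt{2\psi c}-o_P(1),\qquad\sqrt N\big(\mathbb V^+_{c_0/N}-\Delta(\mathbb P)\big)\ge\sigma\sqrt{2\psi c_0}-o(1).\tag{A.11}$$
Since $\mathbb U(\mathbb P,h)\notin I_{c/N}$ implies (A.8), this proves "$\le$" in (1).

*Step 3: A nearly extremal classifier.* Fix $\psi'>\psi$ and a group $a^\star$ such that $\mu=\mathbb P_{a^\star}$ has Cheeger constant $\psi$. Choose $B$ with $\mu^+(B)<\psi'\mu(B)(1-\mu(B))$. For some small $t>0$ we then have
$$\operatorname{logit}\mu(B^t)-\operatorname{logit}\mu(B)<\psi't.$$
Let $g=\operatorname{dist}(\cdot,B)$ and $F(v)=\mu(g\le v)$. The monotone function $\operatorname{logit}F$ increases by less than $\psi't$ on $(0,t)$. Hence it is differentiable with derivative below $\psi'$ at some $v_0\in(0,t)$.

Put $S=\{g\le v_0\}$ and $q=\mu(S)\in(0,1)$. As $g$ is 1-Lipschitz,
$$S^v\setminus S\subseteq\{v_0<g\le v_0+v\}\qquad\text{and}\qquad(\mathcal X\setminus S)^v\cap S\subseteq\{v_0-v<g\le v_0\}.$$
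Both sets thus have $\mu$-measure at most $\psi'q(1-q)v$ for all small $v$.

Define $h$ by $S_{a^\star}=S$ and $S_{1-a^\star}=\emptyset$. If $\mathbb P_0=\mathbb P_1$, take $S_0=S_1=S$ instead. In both cases $\sigma>0$, and (A.10) gives $H_N(u)\le\psi'\sigma^2u^2/2+o_P(1)$. Choosing $u=\sqrt{2c/\psi'}/\sigma$ in (A.9), we obtain
$$R^\pm_N\le\sigma\sqrt{2\psi'c}+o_P(1).\tag{A.12}$$
The probability of (A.8) is therefore at least $2\Phi(-\sqrt{2\psi'c})-o(1)$.

If $\Delta(\mathbb P)=0$, then (A.8) is equivalent to $\mathbb U(\mathbb P,h)\notin I_{c/N}$. Otherwise, (A.12) shows that both endpoints of $[-\hat{\mathbb V}^-_{c/N},\hat{\mathbb V}^+_{c/N}]$ have the sign of $\Delta(\mathbb P)$ with probability tending to one. The equivalence holds on that event. Letting $\psi'\downarrow\psi$ proves (1).

Finally, $\hat{\mathbb V}^+_{c/N}<\mathbb V^+_{c_0/N}$ holds exactly when
$$Z_N>R_N^+-\sqrt N\big(\mathbb V^+_{c_0/N}-\Delta(\mathbb P)\big).$$
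By (A.11) and (A.12), the right-hand side is at most $\sigma(\sqrt{2\psi'c}-\sqrt{2\psi c_0})+o_P(1)$. Letting $\psi'\downarrow\psi$ proves (2). ∎

### A.3. Proofs of Section 5

We use three classical results.

- **Marginal duality [13].** For a Borel set $F\subseteq\mathcal X^2$, the supremum of $\pi(F)$ over all couplings $\pi$ of $\mu$ with itself equals the infimum of $\mu(B_1)+\mu(B_2)$ over all Borel sets with $F\subseteq(B_1\times\mathcal X)\cup(\mathcal X\times B_2)$.
- **Packing [11].** Let $\varepsilon\in(0,1)$. A family of VC dimension at most $d$ whose distinct members satisfy $\mu(S\triangle T)>\varepsilon$ has at most $e(d+1)(2e/\varepsilon)^d$ elements.
- **Relative deviations [5, Theorem 5.1].** Let $\hat\nu$ be the empirical distribution of $n$ independent samples from $\nu$. Suppose that a family of sets has at most $J$ traces on any $2n$ points, and that $n\varepsilon\ge4\log(8J/\delta)$. Then, with probability at least $1-\delta$, all its members $B$ satisfy
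$$\nu(B)-\sqrt{\varepsilon\nu(B)}\le\hat\nu(B)\le\nu(B)+\sqrt{\varepsilon\nu(B)}+\varepsilon.\tag{A.13}$$

The key step replaces the projection onto a decision region by a short random move that preserves $\mu$. Such a move is insensitive to changes of the region on a set of small measure. Define
$$v(T)=\mu(T)(1-\mu(T)),\qquad F(T,t)=\{(x,x'):\ x\notin T,\ x'\in T,\ \|x-x'\|\le t\}.$$

**Lemma A.5 (Measure-preserving crossings).** Let $\psi(\mu)\ge\psi>0$ and $0<t\le1/\psi$, and let $T$ be a Borel set with $v(T)>0$. Then some coupling $\pi$ of $\mu$ with itself satisfies $\pi(F(T,t))\ge\psi t\,v(T)/5$.

*Proof.* By marginal duality, it suffices to show that $\beta=\mu(B_1)+\mu(B_2)\ge\psi t\,v(T)/4$ for every cover $(B_1,B_2)$ of $F(T,t)$. This is clear if $\beta\ge v(T)/2$, so assume the contrary.

Put $u=\mu(T\setminus B_2)$ and $u'=\mu((T\setminus B_2)^t)$. The covering property gives $(T\setminus B_2)^t\subseteq T\cup B_1$. Consequently,
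$$u'-u\le\beta,\qquad u\ge\mu(T)/2,\qquad1-u'\ge(1-\mu(T))/2.$$
Apply Lemma A.2 to $\operatorname{dist}(\cdot,T\setminus B_2)$ at the levels $0$ and $t'\uparrow t$. This yields $u'(1-u)\ge e^{\psi t}u(1-u')$, and therefore
$$\beta\ge u'-u=u'(1-u)-u(1-u')\ge\psi t\,u(1-u')\ge\psi t\,v(T)/4.\qquad∎$$

*Proof of Theorem 5.1.* Fix a group $a$. Write $\mu=\mathbb P_a$ and $n=n_a$, and let $\hat\mu$ be the empirical distribution of the corresponding $n$ feature vectors. Let $\varepsilon=C_0L/n$, where $C_0\ge1$ is a universal constant chosen below, and set
$$\mathcal S'=\{S\in\mathcal S:\ v(S)\ge900\varepsilon\}.$$
We claim that, with probability at least $1-\alpha/4$, every $S\in\mathcal S'$ admits a distribution $\nu$ with
$$\nu(S)\ge\mu(S)\qquad\text{and}\qquad\mathbb W(\nu,\hat\mu)\le60\varepsilon/\psi.\tag{A.14}$$

The claim implies the theorem with $C=900C_0$. Indeed, apply it to both groups, and both to $\mathcal S$ and to the family of complements. Weighting the transportation costs by $n_a/N$ shows that $\hat{\mathbb V}^\pm_\rho\ge\pm\Delta(\mathbb P)$ whenever $\rho\ge120C_0L/(\psi N)$.

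To prove the claim, we may assume that $\mathcal S'\ne\emptyset$, so that $\varepsilon<1$ and $n\ge d$. Let $\mathcal T$ be a maximal subfamily of $\mathcal S'$ whose distinct members satisfy $\mu(S\triangle T)>\varepsilon$. The packing bound gives $\log|\mathcal T|=O(L)$, uniformly in $C_0\ge1$.

For $T\in\mathcal T$, put $t_T=30\sqrt{\varepsilon/v(T)}/\psi\le1/\psi$, and let $\pi_T$ be the coupling from Lemma A.5. Using auxiliary randomness, attach to each sample a partner so that the $n$ pairs are independent with law $\pi_T$. Let $\hat\pi_T$ be their empirical distribution.

By Sauer's lemma, the family $\{F(S,t_T):S\in\mathcal S\}$ has at most $(4en/d)^d$ traces on $2n$ pairs. If $C_0$ is large enough, a union bound thus gives an event of probability at least $1-\alpha/4$ on which (A.13) holds in both of the following cases:

- for $\hat\mu$, on all members of $\mathcal S$ and their complements;
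- for each $\hat\pi_T$ with $T\in\mathcal T$, on all sets $F(S,t_T)$ with $S\in\mathcal S$.

On this event, fix $S\in\mathcal S'$ and choose $T\in\mathcal T$ with $\mu(S\triangle T)\le\varepsilon$. Put $m=\sqrt{\varepsilon v(T)}\ge30\varepsilon$. We apply (A.13) to whichever of $S$ and its complement has smaller measure. Since $v(S)\le v(T)+\varepsilon$, this gives
$$\mu(S)-\hat\mu(S)\le\sqrt{2\varepsilon v(S)}+\varepsilon\le2m.$$
Both marginals of $\pi_T$ equal $\mu$, and so
$$\pi_T(F(S,t_T))\ge\pi_T(F(T,t_T))-2\varepsilon\ge6m-2\varepsilon\ge4m.$$
As $4m\ge4\varepsilon$, inequality (A.13) implies $\hat\pi_T(F(S,t_T))\ge2m$.

Hence samples of total mass at least $2m$ lie outside $S$ but within distance $t_T$ of a point of $S$. This conclusion no longer involves the auxiliary randomness. Moving mass $2m$ into $S$ costs at most $2mt_T=60\varepsilon/\psi$, which proves (A.14). ∎
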